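# Finite-Sample Normal Approximation for the Sufficient Reduction in Bayesian Mixed Effects Binomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gibbs sampling for mixed effects binomial regression, Berman, Johnson and Shen (2023) replaced the draw of $k$ latent effects by a normal draw of a $(p+1)$-dimensional reduction $T$. They proved weak convergence of $T$ for fixed $p$, assuming that the latent effects are conditionally exactly normal. We study the true full conditional of $T$. For every data set, full-rank design and parameter value, we bound its total variation distance from the normal law with the same mean and covariance. Under an explicit effective rank condition, the square of the bound also controls relative entropy. Suppose that cluster sizes are of order $n$, leverages are of order at most $p/k$, and the smoothed empirical logits, linear predictors and log precision are bounded. Then the total variation error is at most of order $\{p^2/(kn)+p/k\}^{1/2}$, and this order is attained in the worst case. Bernoulli clusters are allowed. By contrast, an example shows that the original plug-in moments can give an error tending to one when $k/n\to\infty$.

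**Keywords:** binomial regression, Gibbs sampling, relative entropy, Stein kernel, sufficient reduction, total variation.

## 1 Introduction

A Gibbs sampler for a generalized linear mixed model alternates between many latent effects and a few model parameters. Often the parameters depend on the latent effects only through a short vector of statistics. It is then natural to draw that vector directly from a normal distribution, and the question is how much accuracy this costs.

Berman, Johnson and Shen (2023), henceforth BJS, developed this idea for the model

$$Y_i\sim \mathrm{Bin}(n_i,\mathrm{expit}(u_i)),\qquad u_i\mid\beta,\tau\sim N(x_i\beta,1/\tau),\qquad i=1,\dots,k, \tag{1}$$

with independent clusters and a $k\times p$ design $X$ of rank $p<k$. The full conditionals of $\beta$ and $\tau$ involve $u$ only through

$$T=(T_1,T_2)=(Au,\ u^\top Bu),\qquad A=(X^\top X)^{-1}X^\top,\quad B=I_k-XA. \tag{2}$$

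Their Proposition 1 approximates the conditional of $u$ by a normal law when $k$ is fixed and $\min_i n_i\to\infty$. Their Proposition 2 takes that law as exact. Under four further assumptions, it shows that the standardized $T$ converges weakly to a normal law when $p$ is fixed and $k\to\infty$.

The closest result for exact conditionals is due to Ascolani and Zanella (2024). They proved a central limit theorem in total variation for the sufficient statistics of hierarchical models, including (1) with an intercept only. Their likelihoods are more general than ours, but the groups are identically distributed, the dimension is fixed, and no rate is given. Bernstein and Sheldon (2018) used a related normal step in differentially private inference.

General limit theory covers parts of the problem. Entropic rates for sums go back to Artstein et al. (2004) and Johnson and Barron (2004). Recently Maitre (2026), sharpening Deng et al. (2026), obtained a dimension-free rate for sums of identically distributed vectors under a Poincaré inequality. This applies to $T_1$ in a one-way layout with identical clusters, but not to general designs or to $T_2$. For statistics involving quadratic forms, Kelejian and Prucha (2001) proved weak convergence and Dicker and Erdogdu (2017) gave bounds for smooth test functions. Bally and Caramellino (2019) and Herry et al. (2023) obtained stronger modes of convergence for polynomials in independent variables.

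Our main result, Theorem 1, bounds the error for the joint law of $T$ under the exact conditional. The bound is explicit, its constant does not depend on $k$, $p$ or the $n_i$, and its leading term has a matching lower bound. For balanced data it determines the worst-case rate in all three of $k$, $p$ and $n$. In the normal setting of BJS it gives a necessary and sufficient condition for convergence in total variation.

The proof uses Stein kernels (Stein, 1986), including the second-order kernels of Fathi (2018). It also represents scores by vector fields, as in Artstein et al. (2004) and Nourdin and Nualart (2016). The role of the third moments parallels that of the third derivative in the analysis of Laplace's method by Katsevich (2023).

Section 2 states the results. Section 3 applies them to the sampler, Section 4 treats the two-level model, and Section 5 discusses what remains open. All proofs are in the Supplementary Material below.

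## 2 Method

### 2.1 The exact conditional and its moments

Given $(\beta,\tau,y)$, the $u_i$ are independent with densities proportional to $e^{-\Phi_i}$, where

$$\Phi_i(u)=n_i\log(1+e^u)-y_iu+\tau(u-x_i\beta)^2/2 .$$

Theorem 1 uses only the following self-concordance property (compare Bach, 2010).

**(C1)** The $u_i$ are independent with densities proportional to $e^{-\Phi_i}$, where $\Phi_i\in C^3(\mathbb R)$, $\Phi_i''>0$ and $|\Phi_i'''|\le\alpha\Phi_i''$.

Model (1) satisfies (C1) with $\alpha=1$, including when $y_i=0$ or $y_i=n_i$. Normal variables satisfy it with $\alpha=0$.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or array. Let $m_i$ and $\sigma_i^2$ be the mean and variance of $u_i$, and set

$$D=\mathrm{diag}(\sigma_i),\quad \xi=D^{-1}(u-m),\quad \kappa_i=E\xi_i^3,\quad \eta_i=\xi_i^2-\kappa_i\xi_i-1,\quad \vartheta_i=E\eta_i^2 .$$

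With $M=DBD$ and $b=2DBm+(\kappa_iM_{ii})_{i\le k}$, we have the orthogonal decomposition

$$T_2-ET_2=b^\top\xi+\sum_iM_{ii}\eta_i+\sum_{i\ne j}M_{ij}\xi_i\xi_j .$$

Consequently

$$\begin{gathered}ET=(Am,\ m^\top Bm+\mathrm{tr}\,M),\qquad \mathrm{var}(T_1)=AD^2A^\top,\qquad \mathrm{cov}(T_1,T_2)=ADb,\\ \mathrm{var}(T_2)=|b|^2+\sum_i\vartheta_iM_{ii}^2+2\sum_{i\ne j}M_{ij}^2 .\end{gathered}\tag{3}$$

These formulas require only the first four moments of each $u_i$, which are one-dimensional integrals.

### 2.2 Normal approximation with sufficient reduction

Let $d_{\rm TV}$, $d_{\rm H}$ and $\mathrm{KL}$ denote the total variation distance, Hellinger distance and relative entropy of the law of $T$ from the normal law with moments (3). We normalize them so that $d_{\rm TV}\le d_{\rm H}\le\sqrt2$ and $d_{\rm H}^2\le \mathrm{KL}$.

Put $Q=(AD^2A^\top)^{-1/2}AD$, $H=Q^\top Q$ and $h_i=H_{ii}$. For (2), $H$ is the hat matrix of $DX$. Let $\nu^2=\mathrm{var}(T_2)-|Hb|^2$ be the residual variance of $T_2$ after linear regression on $T_1$, and define

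$$N=M/\nu,\qquad c=(I-H)b/\nu,\qquad \omega_i=\min(1,\alpha\sigma_i),\qquad K=1+\alpha\max_i\sigma_i .$$

The vector $F=(F_1,F_2)$ with

$$F_1=Q\xi,\qquad F_2=c^\top\xi+\sum_iN_{ii}\eta_i+\sum_{i\neq j}N_{ij}\xi_i\xi_j \tag{4}$$

is an invertible affine image of $T$ with mean zero and identity covariance. Let $\Gamma=|EF^{\otimes3}|$, and define

$$S^2=|EF_1^{\otimes 3}|^2=\sum_{i,j}\kappa_i\kappa_jH_{ij}^3,\qquad \rho=\|N\|_{\rm op}^2+|HN|^2,$$

$$\varepsilon^2=S^2+\sum_i\omega_i^2h_i^3+\max_i\omega_i^2(h_i+c_i^2)+\rho .$$

Note that $S\le\Gamma$. The symbol $\lesssim$ hides an absolute constant unless stated otherwise.

**Theorem 1.** *Assume (C1). Let $T=(Au,u^\top Bu)$, where $A$ is any $p\times k$ matrix of rank $p<k$ and $B$ is any nonzero symmetric matrix.*

*(a) $d_{\rm TV}\lesssim K^2\varepsilon$.*

*(b) If $\|M\|_{\rm op}^2+|HM|^2\le|M|^2/160$, then $\mathrm{KL}\lesssim K^4\varepsilon^2$.*

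*(c) $d_{\rm TV}\,d_{\rm H}\gtrsim\min(1,\Gamma^2)$ and $1-d_{\rm TV}\lesssim\Gamma^{-2}$. In particular, $\mathrm{KL}\gtrsim\min(1,S^2)$.*

In model (1) the Brascamp–Lieb inequality gives $\sigma_i^2\le1/\tau$. Hence $d_{\rm TV}\lesssim(1+1/\tau)\varepsilon$ for all data, full-rank designs and parameter values. The condition in (b) holds whenever the effective rank $|M|^2/\|M\|_{\rm op}^2$ is at least $160(p+1)$. If that condition holds, $K\lesssim 1$ and $\varepsilon\lesssim S\le1$, then the bounds match: $d_{\rm TV}\asymp S$ and $\mathrm{KL}\asymp S^2$.

In the setting of BJS Proposition 2, a single number decides convergence.

**Proposition 1.** *Let $T$ be given by (2), and let $u$ be normal with a nonsingular diagonal covariance matrix. Then*
$$\rho^3\lesssim d_{\rm TV}\lesssim\rho^{1/2}.$$
*Thus $d_{\rm TV}\to0$ if and only if $\rho\to0$, however $p$ varies with $k$. For fixed $p$, weak convergence of the separately standardized $(T_1,T_2)$ to a nonsingular normal law already implies $\rho\to0$.*

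### 2.3 Rates for balanced data

We now return to (1) and (2). The next condition is indexed by $n\ge1$ and a constant $L\geq2$.

**(C2)** We have $p\le k/2$, $1/L\le\tau\le L$ and, for every $i$,
$$\frac nL\le n_i\le Ln,\qquad \frac1L\le\frac{y_i+1/2}{n_i+1}\le1-\frac1L,\qquad |x_i\beta|\le L,\qquad (XA)_{ii}\le \frac{Lp}k .$$

If the $n_i$ are bounded, the requirement on $y_i$ holds for all possible data once $L$ is large enough. Write

$$\Delta^2=\frac{p^2}{kn}+\frac pk .$$

**Proposition 2.** *Assume (C2). In (a) and (b), constants may depend on $L$.*

*(a) We have $S^2\lesssim p^2/(kn)$ and*
$$d_{\rm TV}^2\lesssim S^2+\frac{p^3}{k^2n}+\frac{p}{k+n|Bm|^2}\lesssim\Delta^2 .$$
*The same bounds hold for $\mathrm{KL}$ when $p/k$ is below a positive constant depending on $L$.*

*(b) Along any sequence with $L$ fixed, $p/k\to0$ and $p^3/(k^2n)\to0$, the statements $d_{\rm TV}\to0$, $\mathrm{KL}\to0$ and $S\to0$ are equivalent.*

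*(c) There is an absolute constant $L$ with the following property. For all positive integers $n$ and $p$ and every multiple $k$ of $2p$, some one-way layout satisfying (C2) has $d_{\rm TV}\gtrsim\min(1,\Delta)$.*

So $p=o(\min\{k,\sqrt{kn}\})$ is the exact threshold for uniform validity over (C2). Part (b) shows that particular designs can go further, and identifies which ones within its range. For fixed $p$ the error is $O(k^{-1/2})$, even if every $n_i$ equals one.

These conclusions depend on using the moments (3). BJS instead compute the moments of $T$ under their normal approximation to $u$.

**Proposition 3.** *There is an absolute $n_0$ such that the following holds for every multiple $n\geq n_0$ of four. Take an intercept only, with $n_i=n$, $y_i=n/4$, $\beta=\mathrm{logit}(1/4)$ and $\tau=1$. Then the total variation distance between the exact conditional of $T$ and the normal law with the moments of BJS equation (9) is at least $1-O(n/k)$.*

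This contradicts neither proposition of BJS. It shows that their two limits cannot be combined when $k/n\to\infty$. In the same example, the moments (3) give an error of $O(k^{-1/2})$.

## 3 Consequences for the Gibbs sampler

Write $\theta=(\beta,\tau)$. The exact sampler draws $T$ from its full conditional and then updates $\theta$ given $T$. The approximate sampler draws $T$ from the normal law with moments (3), replaces $T_2$ by $\max(T_2,0)$, and updates $\theta$ in the same way.

**Proposition 4.** *Suppose that $\mathrm{KL}\le\epsilon_0$ for all $\theta$ in a measurable set $\mathcal G$, and start both samplers from the same distribution. The total variation distance between their laws of $(\theta_0,\dots,\theta_t)$ is at most*
$$\sqrt{t\epsilon_0/2}+\Pr(\text{the exact sampler has }\theta_j\notin\mathcal G\text{ for some }j<t).$$

If (C2) holds on $\mathcal G$ and $p/k$ is small, we may take $\epsilon_0\lesssim\Delta^2$. For fixed $p$, the two whole trajectories are then asymptotically indistinguishable for $t=o(k)$ iterations, provided the exit probability tends to zero. Summing the one-step total variation bound would reach only $t=o(\sqrt k)$.

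## 4 Extension to a two-level logistic model

BJS also consider $\mathrm{logit}\Pr(Y_{ij}=1)=X_{ij}\beta+u_i$, with $u_i\sim N(\mu_i,1/\tau)$ and $\mu_i$ linear in cluster-level covariates. Their reduction gains a second linear statistic $T_3$, and they motivate its joint normal approximation heuristically. The exact conditional of $u_i$ has

$$\Phi_i(u)=\sum_j\{\log(1+e^{X_{ij}\beta+u})-y_{ij}u\}+\tau(u-\mu_i)^2/2 ,$$

so (C1) holds with $\alpha=1$. Stack the rows defining $T_1$ and $T_3$ into $A$ and remove redundant rows. If fewer than $k$ rows remain, Theorem 1 applies to $(T_1,T_3,T_2)$ with $K\le1+\tau^{-1/2}$. This does not address their separate normal approximation to the conditional of $\beta$.

## 5 Discussion

For balanced data, normality of the reduction comes from averaging over clusters, and the individual latent effects need not be close to normal. Their moments, however, must be accurate. Our results concern one conditional draw and finite stretches of the chain. We have not bounded the error in the stationary distribution of the approximate sampler, which would require control of its excursions from $\mathcal G$. We also make no claim about running time.

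## Supplementary Material

### S1 Preliminaries

Write $\|Z\|_q=(E|Z|^q)^{1/q}$. Only exponents $q\le64$ are needed. We use four standard facts.

* **(F1)** A log-concave density on $\mathbb R$ with variance one has a nondecreasing hazard rate, and its maximum lies in $[12^{-1/2},1]$. Affine images of log-concave laws are log-concave. A log-concave density on $\mathbb R^d$ with identity covariance is bounded by a constant depending only on $d$ (Lovász and Vempala, 2007).
* **(F2)** The law of $\xi$ satisfies a Poincaré inequality with constant 12, by Bobkov (1999) and tensorization. Applying it to the coordinates of $Z$ and then to powers of $|Z-EZ|$ gives $\|Z-EZ\|_q\lesssim\|\nabla Z\|_q$ for $q=2,4,8,16$ and vector-valued $Z=Z(\xi)$.
* **(F3)** For independent centered $Z_i$ and $q\ge2$, $\|\sum Z_i\|_q^2\lesssim\sum\|Z_i\|_q^2$. This follows from the Marcinkiewicz–Zygmund and Minkowski inequalities.
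* **(F4)** The relative entropy of a density $\pi$ from the standard normal is at most $\frac12\int|\nabla\log\pi(x)+x|^2\pi(x)\,dx$ (Gross, 1975).

Let $e^{-\varphi_i}$ be the density of $\xi_i$. Define $\delta_i\psi=\varphi_i'(\xi_i)\psi-\partial_i\psi$, and for a vector field $U$ define $\delta U=\sum_i\delta_iU_i$. Integration by parts gives $E[\chi\,\delta_i\psi]=E[\psi\,\partial_i\chi]$. The following lemma supplies the integrability needed for this. We drop the index $i$ in it.

**Lemma 1.** *There are functions $s$ and $r$ with $\delta s=x$, $\delta r=s-1$, $Es=1$ and $Er=\kappa/2$. The function $e=r-\kappa s$ satisfies $\delta(xs+e)=x^2-\kappa x-1$. For $q\le64$,*
$$|\kappa|+\|s-1\|_q+\|s'\|_q+\|r\|_q+\|r'\|_q+\|e\|_q+\|e'\|_q\lesssim\omega,\qquad \|\varphi'\|_q\lesssim K,\qquad\|\varphi''\|_q\lesssim K^2 .$$
*Moreover $\vartheta\asymp1$, and the mode $x_0$ of $\xi$ satisfies $|x_0|\le4$ and $\varphi''(x_0)\lesssim K$.*

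*Proof.* Put $\varsigma=\alpha\sigma$, so that $|\varphi'''|\le\varsigma\varphi''$.

*Tails.* For $x\ge x_0$, convexity and (F1) show that the hazard rate satisfies $\lambda(x)\ge\max\{\varphi'(x),1/4\}$. Given $\xi>x$, the overshoot $\xi-x$ is therefore stochastically smaller than an exponential variable with mean 4. The same holds to the left of $x_0$. Thus $|x_0|\le E|\xi-x_0|\le4$, and $W(x)=e^{|x|/1000}$ satisfies $EW(\xi)^{200}\lesssim1$. In particular $\vartheta\lesssim1$. Since the density is at most one, $\Pr(|\eta|\le t)\le2\sqrt{2t}$, so $\vartheta\gtrsim1$.

*Derivatives of $\varphi$.* Let $\Lambda=\varphi''(x_0)$. Integrating $\varphi''(x_0+z)\ge\Lambda e^{-\varsigma|z|}$ gives $|\varphi'(x_0+z)|\ge\Lambda/(4+\varsigma)$ for $|z|\ge1/4$. The density is at most one and has total mass one, so $1\le\frac12+2(4+\varsigma)/\Lambda$. Hence $\Lambda\lesssim K$.

Integrating $|\varphi'''|\le\varsigma\varphi''$ from $x_0$ gives $\varphi''\le\Lambda+\varsigma|\varphi'|$. For $x_1>x_0$ and $q\ge2$, integration by parts yields

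$$\int_{x_0}^{x_1}(\varphi')^qe^{-\varphi}\le(q-1)\int_{x_0}^{x_1}(\varphi')^{q-2}(\Lambda+\varsigma\varphi')e^{-\varphi}.$$

By Young's inequality the left side is $\lesssim K^q$, uniformly in $x_1$. The other half-line is symmetric. This proves the bounds on $\varphi'$ and $\varphi''$.

*The kernels.* Suppose $E\psi(\xi)=0$ and $|\psi|\le aW$. Set $\mathcal J\psi(x)=e^{\varphi(x)}\int_x^\infty\psi e^{-\varphi}$, so that $\delta\mathcal J\psi=\psi$. For $x\ge x_0$, the overshoot bound gives $|\mathcal J\psi(x)|\lesssim aW(x)/\lambda(x)$. Also $(\mathcal J\psi)'=\varphi'\mathcal J\psi-\psi$. For $x<x_0$ we integrate from $-\infty$ instead. Therefore

$$|\mathcal J\psi|+|(\mathcal J\psi)'|\lesssim aW. \tag{5}$$

Take $s=\mathcal Jx$. We claim that $|s-1|+|s'|\lesssim\omega W$. For $\varsigma\ge1/2000$ this follows from (5). Otherwise $\varphi''(0)\lesssim1$, and Taylor's formula gives

$$\varphi'(x)=\varphi'(0)+\varphi''(0)x+O(\varsigma W(x)).$$

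The identities $E\varphi'=0$ and $E\xi\varphi'=1$ then force

$$|\varphi'(0)|+|\varphi''(0)-1|\lesssim\varsigma. \tag{6}$$

Hence $|x-\varphi'|\lesssim\varsigma W$, and the claim follows by applying (5) to $s-1=\mathcal J(x-\varphi')$.

Since $Es=E\xi^2=1$, we may take $r=\mathcal J(s-1)$, and (5) bounds $r$ and $r'$. Next, $Er=E\xi(s-1)=E\xi^3/2$, which bounds $\kappa$ and hence $e$ and $e'$. Finally, $\delta(xs)=x^2-s$ gives the identity for $e$. ∎

The lemma implies

$$\nu^2\asymp|(I-H)b|^2+|M|^2,\qquad |c|^2+|N|^2\asymp1 . \tag{7}$$

We split $\varepsilon^2=\varepsilon_1^2+\varepsilon_2^2$, where

$$\varepsilon_1^2=S^2+\sum_i\omega_i^2h_i^3,\qquad \varepsilon_2^2=\max_i\omega_i^2(h_i+c_i^2)+\rho .$$

### S2 The linear statistic

**Lemma 2.** *The relative entropy of $F_1$ from $N(0,I_p)$ is $\lesssim K^4\varepsilon_1^2$.*

*Proof.* Let $v_l$ be the columns of $Q$, so that $\sum_lv_lv_l^\top=I_p$ and $v_i^\top v_l=H_{il}$. For $\psi\in C_c^\infty(\mathbb R^p)$, put $\Psi=\psi(Q\xi)$. Then $\nabla\Psi=H\nabla\Psi$. Repeated integration by parts gives

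$$\begin{aligned}E[F_1\Psi-\nabla\psi(F_1)]&=\sum_lv_lE[(s_l-1)\partial_l\Psi]=\sum_lv_lE[r_l\,\partial_l^2\Psi]\\&=\sum_{l,i,j}v_lH_{il}H_{jl}E[r_l\,\partial_i\partial_j\Psi]=E[\Psi\Theta],\end{aligned}$$

where $\Theta=\sum_{l,i,j}v_lH_{il}H_{jl}\,\delta_i\delta_jr_l$. If $\pi_1$ is the density of $F_1$, this says that $\nabla\log\pi_1(F_1)+F_1=E[\Theta\mid F_1]$. By (F4) it suffices to bound $E|\Theta|^2$. Write $r_l=\kappa_l/2+\bar r_l$ and split $\Theta$ accordingly.

The variables $\delta_i\delta_j1$, $i\le j$, are orthogonal and have $L^2$ norm $\lesssim K^2$. So the part of $\Theta$ coming from $\kappa_l/2$ has second moment

$$\lesssim K^4\sum_{i,j}\Big|\sum_l\kappa_lv_lH_{il}H_{jl}\Big|^2=K^4S^2 .$$

Each $\delta_i\delta_j\bar r_l$ is a product of centered functions, one for each distinct index in $\{i,j,l\}$. Terms with different index sets are thus orthogonal, and each set arises from at most six triples. We have

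$$\delta_l\bar r_l=s_l-1-\kappa_l\varphi_l'/2,\qquad \delta_l^2\bar r_l=\varphi_l'(s_l-1)-s_l'-\kappa_l\{(\varphi_l')^2-\varphi_l''\}/2 .$$

Lemma 1 therefore gives $\|\delta_i\delta_j\bar r_l\|_2\lesssim K^2\omega_l$ in every case. The remaining part of $\Theta$ has second moment

$$\lesssim K^4\sum_{l,i,j}\omega_l^2h_lH_{il}^2H_{jl}^2=K^4\sum_l\omega_l^2h_l^3 .\qquad∎$$

### S3 The quadratic statistic

We construct a vector field along which $F_1$ is constant, $F_2$ has derivative close to one, and whose divergence is close to $F_2$. Define

$$f=\nabla F_2=c-(\kappa_iN_{ii})_i+2N\xi,\qquad w_i=s_i\{c_i+(N\xi)_i\}+N_{ii}e_i .$$

Lemma 1 and (4) give $\delta w=F_2$. Put

$$Y=Hw,\qquad U_0=w-Y,\qquad Z=f^\top U_0-1 .$$

Then

$$QU_0=0,\qquad f^\top U_0=1+Z,\qquad \delta U_0=F_2-\delta Y. \tag{8}$$

**Lemma 3.** *We have $\|\delta Y\|_2\lesssim K\varepsilon_2$ and $\|Z\|_4+\|\nabla Z\|_4\lesssim\varepsilon_2$.*

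*Proof.* Let $d_j=c_j^2+(N^2)_{jj}$. By (7), $\sum_jd_j\lesssim1$. Since also $d_j\le c_j^2+\rho$,

$$\sum_j\omega_j^2(h_j+d_j)d_j\lesssim\varepsilon_2^2. \tag{9}$$

Differentiation gives

$$\partial_jw_i=s_iN_{ij}+1_{\{i=j\}}\zeta_j,\qquad \zeta_j=s_j'\{c_j+(N\xi)_j\}+N_{jj}e_j' .$$

By (F3), Lemma 1 and Hölder's inequality,

$$\|f_j\|_{32}^2+\|w_j\|_8^2+\|s_jf_j\|_8^2\lesssim d_j,\qquad\|\zeta_j\|_8^2\lesssim\omega_j^2d_j .$$

Minkowski's inequality then gives $\|f\|_{32}+\|w\|_8+\|(s_jf_j)_j\|_8\lesssim1$.

Let $a$ be a column of $H$. Then $E[a^\top w]=E[(a^\top\xi)F_2]=a^\top c=0$, and

$$\partial_j(a^\top w)=(Na)_j+\sum_ia_i(s_i-1)N_{ij}+a_j\zeta_j .$$

By (F2) and (F3),

$$\|a^\top w\|_8^2\lesssim\sum_j\|\partial_j(a^\top w)\|_8^2\lesssim|Na|^2+\sum_ia_i^2\omega_i^2d_i .$$

Summing over the columns of $H$ and using (9), we obtain

$$\sum_i\|Y_i\|_8^2+\sum_{i,j}\|\partial_jY_i\|_8^2\lesssim|HN|^2+\sum_ih_i\omega_i^2d_i\lesssim\varepsilon_2^2 . \tag{10}$$

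Two integrations by parts give

$$E(\delta Y)^2=\sum_iE[\varphi_i''Y_i^2]+\sum_{i,j}E[\partial_iY_j\,\partial_jY_i].$$

By (10) and Lemma 1, this is $\lesssim K^2\varepsilon_2^2$.

Next write $Z=(f^\top w-1)-f^\top Y$. We have $E[f^\top w]=EF_2^2=1$, and

$$\nabla(f^\top w)=2Nw+N(s_jf_j)_j+(f_j\zeta_j)_j .$$

The squared $L^4$ norm of this gradient is $\lesssim\|N\|_{\rm op}^2+\sum_j\omega_j^2d_j^2\lesssim\varepsilon_2^2$. By (F2), the same bound holds for $\|f^\top w-1\|_4^2$. Finally,

$$|f^\top Y|\le|f||Y|,\qquad |\nabla(f^\top Y)|\le2\|N\|_{\rm op}|Y|+|f||\nabla Y| ,$$

and both right sides have $L^4$ norm $\lesssim\varepsilon_2$ by (10). ∎

For relative entropy we also need negative moments of $g=(I-H)f$. Write $g=g_0+G\xi$, where $G=2(I-H)N$ and $g_0=c-(I-H)(\kappa_iN_{ii})_i$.

**Lemma 4.** *Under the condition of Theorem 1(b), $E|g|^{-16}\lesssim1$.*

*Proof.* The condition gives $|G|^2\ge2|N|^2$ and $\|G\|_{\rm op}^2\le|G|^2/80$. With (7), it follows that $|g_0|+|G|\asymp1$.

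From an orthonormal eigenbasis of $GG^\top$, greedily choose 40 disjoint groups of vectors, each with eigenvalue sum between $|G|^2/80$ and $|G|^2/40$. Give independent random signs to the coordinates of $g$ in this basis. Add the signed coordinates within each group, obtaining $z\in\mathbb R^{40}$.

For fixed signs, $z$ is log-concave with uncorrelated coordinates of variance at least $|G|^2/80$. By (F1), its density is $\lesssim|G|^{-40}$. For fixed $g$, the average of $|z|^2$ over the signs is at most $|g|^2$. Markov's inequality therefore gives

$$\Pr(|g|\le t)\le2\Pr(|z|\le\sqrt2\,t)\lesssim(t/|G|)^{40}.$$

For $t\le|g_0|/2$, (F3) and Markov's inequality also give

$$\Pr(|g|\le t)\le\Pr(|G\xi|\ge|g_0|/2)\lesssim(|G|/|g_0|)^{40}.$$

The geometric mean of the two bounds is $(t/|g_0|)^{20}$. Since probabilities are at most one, for all $t>0$ we have

$$\Pr(|g|\le t)\lesssim\{t/\max(|g_0|,|G|)\}^{20}\lesssim t^{20}.\qquad∎$$

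### S4 Proof of Theorem 1

All three distances are affine invariant, so we compare $F$ with $N(0,I_{p+1})$.

*Part (a).* Let $\chi\in C_c^\infty(\mathbb R^p\times\mathbb R)$ satisfy $|\chi|\le1$, and let $\bar\chi(x)$ be its standard normal average in the last variable. The bounded solution of Stein's equation

$$\partial_z\psi(x,z)-z\psi(x,z)=\chi(x,z)-\bar\chi(x)$$

is smooth, has bounded first derivatives, and satisfies $|\psi|+|\partial_z\psi|\lesssim1$ (Stein, 1986). By (8),

$$E[\psi(F)(F_2-\delta Y)]=E[\partial_z\psi(F)(1+Z)].$$

Hence Lemma 3 gives

$$|E\chi(F)-E\bar\chi(F_1)|\lesssim E|\delta Y|+E|Z|\lesssim K\varepsilon_2 .$$

This bounds the total variation distance from the law of $F$ to the product of the law of $F_1$ and $N(0,1)$. By Lemma 2 and Pinsker's inequality, that product is within $O(K^2\varepsilon_1)$ of $N(0,I_{p+1})$.

*Part (b).* Let $R=g/|g|^2$ and $U=U_0-ZR$. Since $QR=0$ and $f^\top R=1$, (8) gives $QU=0$ and $f^\top U=1$. We have

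$$\delta(ZR)=Z\left\{\frac{\delta g}{|g|^2}+\frac{2g^\top Gg}{|g|^4}\right\}-R^\top\nabla Z .$$

Now $E\,\delta g=0$ and $\partial_j\delta g=\varphi_j''g_j+\sum_iG_{ij}\varphi_i'$. So (F2), (F3) and Lemma 1 give $\|\delta g\|_8\lesssim K^2$. Hölder's inequality and Lemmas 3 and 4 yield $\|\delta(ZR)\|_2\lesssim K^2\varepsilon_2$. Therefore

$$\|F_2-\delta U\|_2=\|\delta Y+\delta(ZR)\|_2\lesssim K^2\varepsilon_2. \tag{11}$$

For every $\psi\in C_c^\infty(\mathbb R^{p+1})$,

$$E\,\partial_z\psi(F)=E[\psi(F)\,\delta U].$$

To justify this at the singularity of $R$, replace $|g|^2$ by $|g|^2+t$ and let $t\downarrow0$. Lemma 4 provides the domination.

Since $g\ne0$ almost surely, the Jacobian of $F$ has full rank almost surely, and $F$ has a density $\pi$. The last identity shows that $\pi$ is weakly differentiable in $z$, with

$$\partial_z\log\pi(F)+F_2=E[F_2-\delta U\mid F].$$

Apply (F4) to the conditional law of $F_2$ given $F_1$. By (11), its expected relative entropy from $N(0,1)$ is $\lesssim K^4\varepsilon_2^2$. Lemma 2 and the chain rule for relative entropy finish the proof.

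*Part (c).* Assume $\Gamma>0$. Put $\mathcal A=EF^{\otimes3}$ and

$$P(x)=\Gamma^{-1}\sum_{i,j,l}\mathcal A_{ijl}\,(x_ix_jx_l-3x_i1_{\{j=l\}}).$$

Then $EP(F)=\Gamma$, $E\nabla P(F)=0$, $E\nabla^2P(F)=0$ and $|\nabla^3P|=6$. The Jacobian of $\xi\mapsto F$ has operator norm at most $1+|f|$, and $\|f\|_{32}\lesssim1$. Three applications of (F2) and Hölder's inequality give

$$\|P(F)-\Gamma\|_4\lesssim\|\nabla P(F)\|_8\lesssim\|\nabla^2P(F)\|_{16}\lesssim1 .$$

In the same way, under the standard normal law $P$ has mean zero and $L^4$ norm $\lesssim1$. Chebyshev's inequality for the event $\{P>\Gamma/2\}$ gives $1-d_{\rm TV}\lesssim\Gamma^{-2}$.

Let $\pi$ and $\pi_0$ be the densities of the two laws with respect to a common dominating measure. Applying Cauchy–Schwarz twice,

$$\Gamma^2\le\int|\pi-\pi_0|\int P^2|\pi-\pi_0|\lesssim d_{\rm TV}\,d_{\rm H}\Big\{\int P^4(\pi+\pi_0)\Big\}^{1/2}\lesssim d_{\rm TV}\,d_{\rm H}\,(1+\Gamma)^2 .$$

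Since $\mathrm{KL}\ge d_{\rm H}^2\ge d_{\rm TV}d_{\rm H}$ and $\Gamma\ge S$, this proves (c). ∎

### S5 Proofs of the propositions

**Proof of Proposition 1.** Here $\alpha=0$, so $K=1$ and $\varepsilon^2=\rho$. This gives the upper bound.

For the lower bound, note that $N$ is positive semidefinite and $2|N|^2\le1$. Gaussian moment formulas give

$$EF_2^3=8\,\mathrm{tr}N^3+6c^\top Nc\ge8\|N\|_{\rm op}^3,\qquad E[F_1F_1^\top F_2]=2QNQ^\top .$$

Express $H$ in an eigenbasis of $N$, whose eigenvalues are $\lambda_j\geq0$. Then

$$|HN|^2=\sum_j\lambda_j^2H_{jj}\le|N|\Big(\sum_{j,l}\lambda_j\lambda_lH_{jl}^2\Big)^{1/2}=|N|\,|QNQ^\top| .$$

Thus $\Gamma^2\gtrsim\|N\|_{\rm op}^6+|HN|^4\gtrsim\rho^3$, and Theorem 1(c) applies.

For fixed $p$, standardized Gaussian polynomials of degree at most two have uniformly bounded moments of every order. Weak convergence to a nonsingular normal law thus gives convergence of the second and third moments. Hence $\Gamma\to0$, and so $\rho\to0$. ∎

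**Proof of Proposition 2(a) and (b).** Let $u_i^*$ be the mode of $u_i$. If $n_i\le L$, then $|u_i^*-x_i\beta|\le n_i/\tau\lesssim1$. Otherwise $y_i/n_i\in[1/(2L),1-1/(2L)]$, and $u_i^*$ lies between $x_i\beta$ and $\mathrm{logit}(y_i/n_i)$. In both cases $|u_i^*|\lesssim1$, so $\Phi_i''(u_i^*)\gtrsim n$.

Lemma 1 gives $\sigma_i^2\Phi_i''(u_i^*)\lesssim1$ and $|m_i-u_i^*|\le4\sigma_i$. The Cramér–Rao inequality gives $\sigma_i^2\ge(\tau+n_i/4)^{-1}$. Therefore

$$\sigma_i^2\asymp1/n,\quad|m_i|\lesssim1,\quad h_i\lesssim p/k,\quad\|M\|_{\rm op}\lesssim1/n,\quad|M|^2\asymp k/n^2 .$$

Since $|HM|^2\le p\|M\|_{\rm op}^2$, the condition of Theorem 1(b) holds for small $p/k$.

Because $X^\top B=0$,

$$|(I-H)DBm|^2=\min_a|D(Bm-Xa)|^2\gtrsim|Bm|^2/n .$$

By (7), $n^2\nu^2\gtrsim k+n|Bm|^2$.

Next, $|(Bm)_i|\le|m_i|+(XA)_{ii}^{1/2}|m|\lesssim\sqrt p$. Hence $|b_i|\lesssim\sqrt{p/n}$, while $|b|\lesssim\sqrt{k/n}$. Since $|(Hb)_i|\le h_i^{1/2}|b|$, we get $c_i^2\lesssim p/(n\nu^2)$. Using $\omega_i^2\lesssim1/n$ and $|Bm|^2\lesssim k$, we conclude that

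$$\varepsilon_2^2\lesssim\frac p{k+n|Bm|^2},\qquad\sum_i\omega_i^2h_i^3\lesssim\frac{p^3}{k^2n}.$$

Finally, $|\kappa_i\kappa_jH_{ij}|\le(\kappa_i^2h_i+\kappa_j^2h_j)/2$ gives $S^2\le\sum_i\kappa_i^2h_i^2\lesssim p^2/(kn)$. Theorem 1(a) and (b) now prove part (a). Together with Theorem 1(c), this proves part (b). ∎

**Proof of Proposition 2(c).** Take $\tau=1$ and a one-way layout with $p$ groups of size $k/p$. The distances depend on $X$ only through its column space. We use two examples, both of which satisfy (C2) with an absolute $L$.

*First example.* Let $n_i=n$, $y_i=\lfloor n/4\rfloor$ and $x_i\beta=\mu$ for all $i$. Then $S^2=\kappa^2p^2/k$. We show that $\mu$ can be chosen so that $|\kappa|\gtrsim n^{-1/2}$.

For large $n$ take $\mu=\mathrm{logit}(1/4)$. In model (1) we also have $|\Phi''''|\le\Phi''$, so Taylor's formula gives

$$\varphi'(x)-x=a_0+a_1x+a_2x^2+O(\sigma^2W(x)).$$

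Here $a_1=O(\sigma)$ by (6). Also $2a_2=\sigma^3\Phi'''(m)\asymp\sigma$, because $m\to\mathrm{logit}(1/4)$. The identities $E\varphi'=0$ and $\kappa=-E[(\xi^2-1)(\varphi'-\xi)]$ give

$$a_0=-a_2+O(\sigma^2),\qquad\kappa=-a_2\,\mathrm{var}(\xi^2)+O(\sigma^2). \tag{12}$$

Since $\mathrm{var}(\xi^2)\ge\vartheta\gtrsim1$, we have $|\kappa|\gtrsim n^{-1/2}$ for $n\ge n_0$.

For each of the finitely many $n<n_0$, the laws of $u_i$ form a natural exponential family in $\mu$. The third cumulant is analytic in $\mu$, and it is not identically zero because these laws are not normal. Choose $\mu\in[-1,1]$ at which it is nonzero. Thus $\Gamma^2\ge S^2\gtrsim p^2/(kn)$ for every $n$.

*Second example.* Let $\beta=0$ and $y_i=n_i/2$. Within each group, take $n_i=2n$ for half of the clusters and $n_i=4n$ for the rest. By symmetry $m=0$ and $\kappa_i=0$. So $b=0$ and $\nu\asymp\sqrt k/n$. Expanding (4) gives

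$$E[F_1F_1^\top F_2]=2QNQ^\top+\sum_i(\vartheta_i-2)N_{ii}v_iv_i^\top .$$

We have $\vartheta_i-2=3E[\xi_i^2(s_i-1)]=O(n^{-1/2})$, so the sum has operator norm $O((kn)^{-1/2})$. The matrix $QMQ^\top$ equals $I_p$ times

$$\frac{\sum_i(\sigma_i^2-\overline{\sigma^2})^2}{\sum_i\sigma_i^2},$$

where the sums and the average are taken over one group. By (6), $n\sigma_i^2$ tends to 2 and 1 on the two halves, so this ratio is of order $1/n$. After enlarging $n_0$, we obtain $\Gamma^2\gtrsim p/k$ for $n\ge n_0$. For $n<n_0$, the first example already gives that bound.

One of the two examples therefore has $\Gamma\gtrsim\Delta$. We also have $d_{\rm H}\lesssim\min(1,\Delta)$. This follows from part (a) when $p/k$ is small, and from $\Delta\gtrsim1$ otherwise. Theorem 1(c) gives $d_{\rm TV}\gtrsim\min(1,\Delta)$. ∎

**Proof of Proposition 3.** This is the first example above with $p=1$, and the mode of $u_i$ is exactly $\beta$. By (12),

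$$\sigma\lesssim|a_0|=|\varphi'(0)-\varphi'(x_0)|\lesssim|x_0| .$$

Hence $|m_i-\beta|=\sigma|x_0|\gtrsim1/n$. Under the BJS moments, $T_1$ has mean $\beta$ and variance $1/\{k(1+3n/16)\}$. Under the exact conditional, it has mean $m_i$ and variance $O(1/(kn))$. Chebyshev's inequality at the midpoint of the two means proves the claim. ∎

**Proof of Proposition 4.** Stop each chain at its first state outside $\mathcal G$. By data processing, each transition from a state in $\mathcal G$ contributes at most $\epsilon_0$ to the relative entropy. By the chain rule, the stopped paths have relative entropy at most $t\epsilon_0$. Pinsker's inequality gives a coupling under which they differ with probability at most $\sqrt{t\epsilon_0/2}$. If they agree and the exact chain stays in $\mathcal G$ before time $t$, then the unstopped paths agree through time $t$. ∎
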